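# Contiguity and the Komlós–Major–Tusnády Rate for the Empirical Process of MTP₂ Sequences and Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a dichotomy for stationary MTP₂ sequences and random fields with uniform marginals. If the covariances are not summable, the empirical process is not tight at any point of $(0,1)$. If they are summable, then on every compact subinterval of $(0,1)$ satisfying a positivity condition, the law of the process is mutually contiguous with its law for i.i.d. data, with an explicit limiting likelihood ratio. On such an interval the process can be coupled with its Gaussian limit within $O(\log n/\sqrt n)$, with probability tending to one. The positivity condition always holds on short intervals, and on all intervals if the bivariate densities are positive. No mixing condition, Markov property or rate of decay is assumed. If the pairwise log odds ratios are summable, the conclusions hold on all of $[0,1]$. We also obtain a local limit theorem for every stationary two-valued MTP₂ field with summable covariances.

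## 1. Introduction

Let $\{U_i\}_{i\in\mathbf Z^d}$ be random variables (r.v.'s) uniformly distributed on $[0,1]$. A sequence corresponds to $d=1$, and a continuous marginal distribution function (d.f.) $F$ is covered by putting $U_i=F(X_i)$. For $T_n=\{1,\dots,N\}^d$ and $n=N^d$, the empirical process is
$$\alpha_n(x)=\frac1{\sqrt n}\sum_{i\in T_n}\big(I[U_i\le x]-x\big).$$

We call the field *multivariate totally positive of order 2* (MTP₂) if, for every finite set of sites and every finite partition of $[0,1]$ into intervals, the probabilities of the resulting boxes satisfy the lattice condition $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$. Fields with MTP₂ densities have this property. The lattice condition is preserved by taking marginals, merging adjacent intervals, conditioning on coordinates, and multiplying by nonnegative functions of single coordinates. It implies association, which is the FKG inequality [1, 2].

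Weak convergence of $\alpha_n$ for stationary associated sequences has been studied under the assumption $\operatorname{Cov}(U_0,U_i)=O(i^{-a})$. Yu [3] needed $a>7.5$, Shao and Yu [4] needed $a>(3+\sqrt{33})/2$, and Louhichi [5] needed $a>4$. Under pairwise stochastic monotonicity, Demichev [6] reached $a>(5+\sqrt{17})/4$. For MTP₂ sequences, Ziemba [7] gave the condition $a>2$, considered kernel versions of the process, and left weak convergence without stationarity open.

Weak convergence says little about oscillations, density estimators or rates of Gaussian approximation, and under dependence each of these usually needs a separate proof. In this paper we compare the whole law of $\alpha_n$ with its law for independent data. Our main result, Theorem 9, says that for a stationary MTP₂ field the comparison is decided by the susceptibility $\chi=\sum_i\operatorname{Cov}(U_0,U_i)$.

(i) If $\chi=\infty$, then $\{\alpha_n(x)\}$ is not tight for any $x\in(0,1)$.

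(ii) Suppose that $\chi<\infty$, $0<x_1<x_2<1$, and
$$P(U_0\le x_1,\ U_i>x_2)>0\quad\text{for all } i\ne0. \tag{1}$$
Then the laws of $\alpha_n$ on $[x_1,x_2]$ for the field and for i.i.d. data are mutually contiguous. On this interval $\alpha_n$ can be coupled with its Gaussian limit within $C_0\log n/\sqrt n$, with probability tending to one.

Part (i) is a converse to Newman's central limit theorem [8] in the MTP₂ class. Part (ii) carries every in-probability theorem about the i.i.d. empirical d.f. on $[x_1,x_2]$ over to the field. Its rate is the one found by Komlós, Major and Tusnády (KMT) [9] for independent data. The approximations for dependent data in [10, 11] are much slower and need rates of mixing, although they hold almost surely and on the whole line, while ours is a coupling for each $n$. Contiguity in (ii) can fail on the whole of $[0,1]$ (Remark 10).

The closest comparison of this kind that we know is due to Han and Niles-Weed [12]. They compare a random permutation of *independent*, non-identically distributed r.v.'s with an i.i.d. sample, using permanents. We reveal the observations one at a time and use the chain rule for entropy, as in Stam's treatment of sampling without replacement [13]. We combine this with a rejection step related to Nummelin splitting [14]. The main new ingredient is a supermartingale property of cross ratios (Lemma 3).

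We first work under a condition that also controls the extremes. Put
$$\gamma_{ij}=\lim_{s\downarrow0}\log\frac{P(U_i\le s,U_j\le s)\,P(U_i>1-s,U_j>1-s)}{P(U_i\le s,U_j>1-s)\,P(U_i>1-s,U_j\le s)}\in[0,\infty].$$
By total positivity, the ratio is nondecreasing as $s\downarrow0$. Our assumptions are:

**A1:** the field is MTP₂ with uniform marginals;

**A2:** $\gamma_{ij}\le\theta(i-j)$ for $i\ne j$, where $\Theta:=\sum_{i\neq0}\theta(i)<\infty$;

**A3:** the field is stationary.

Let $\operatorname{Sym}$ denote averaging over permutations of the coordinates. If $(U_i)_{i\in T_n}$ has density $p_n$, put $f_n=\operatorname{Sym}p_n$. This is the density of the randomly permuted sample, and also the likelihood ratio of $\alpha_n$ with respect to the i.i.d. case. Norms refer to Lebesgue measure, and $C$ denotes constants depending only on $\theta$ and $d$.

Section 2 proves a tightness criterion for $f_n$ without stationarity. Section 3 finds the limit of $f_n$ and derives the KMT coupling. Section 4 proves the dichotomy. Section 5 treats kernel-type processes and fields with finitely many values.

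## 2. Tightness Criterion

**Theorem 1.** *Assume A1 and A2. Then the sample has a density. For every $\eta>0$ there are $H<\infty$ and $t<1$ such that, for all large $n$,
$$\|f_n-\operatorname{Sym}g_n\|_1\le\eta$$
for some $g_n:[0,1]^n\to[0,H]$ depending only on the first $\lfloor tn\rfloor$ coordinates. In particular, $\{f_n\}$ is uniformly integrable.*

We discretize. Divide $[0,1]$ into $L$ equal cells, where $L$ is a power of 2, and record only the cell of each $U_i$. The cells are labelled $1,\dots,L$, the symbol $\int$ denotes the average over them, and densities are step functions. All estimates will be uniform in $L$.

The discretized densities are strictly positive. Indeed, by A2 the cell $(L,1)$ of each pair has positive probability. The support is a lattice, so $P(U_i=x,U_j=1)>0$ for all $x$. By the FKG inequality given $U_i=x$, the configuration equal to $x$ at $i$ and to $1$ elsewhere has positive probability. Every configuration is a maximum of such configurations.

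For a positive bivariate density $q$ satisfying the lattice condition, with marginals $q_1,q_2$, define
$$\rho(x,y;x',y')=\frac{q(x,y')q(x',y)}{q(x,y)q(x',y')},\qquad \Delta_q(x,y;x',y')=q(x,y)\,|1-\rho|,$$
$$\Delta_q^*(x,y)=\sum_{x',y'\in\{1,L\}}\Delta_q(x,y;x',y'),\qquad \omega=\log\frac{q(1,1)q(L,L)}{q(1,L)q(L,1)},$$
$$J(q)=\int\Delta_q^*(x,x)\,dx+\iint\Delta_q^*+\sum_{x<L}\int\Delta_q(x+1,y;x,L)\,dy .$$
For a positive function $g$ on the cells, write $v(g)=\sum_{x<L}|g(x+1)-g(x)|$ and $\operatorname{osc}(g)=\log(\max g/\min g)$.

**Lemma 2.** *(a) $|q(x,y)-q_1(x)q_2(y)|\le\Delta_q^*(x,y)$.*

*(b) Let $(X,Y)$ have density $q$, let $S$ be a randomized function of $Y$, and let $q_1^S$ be the density of $X$ given $S$. Then*
$$Ev(q_1^S)\le v(q_1)+2J(q),\qquad \operatorname{osc}(q_1^S)\le\operatorname{osc}(q_1)+\omega,\qquad 1\wedge\omega\le2J(q).$$

*(c) If both marginals are uniform, then $e^{-\omega}\le q\le e^\omega$, and $\Delta_q^*$ and $J(q)$ are at most $9e^\omega(e^\omega-1)$.*

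*Proof.* The mixed differences of $\log q$ form a nonnegative measure of total mass $\omega$, and $|\log\rho|$ is the mass of the rectangle spanned by $(x,y)$ and $(x',y')$. Hence, for fixed $(x,y)$, the quantity $|1-\rho|$ is largest when $(x',y')$ is a corner. Also, $\omega$ is the sum of $|\log\rho|$ over the four corners.

Part (a) now follows from
$$q(x,y)-q_1(x)q_2(y)=q(x,y)\iint q(x',y')(1-\rho)\,dx'dy'.$$

For (b), note that $q_1^S$ is a mixture of the densities $q(\cdot\mid y)$, so we may take $S=Y$. The function $b(y)=q(x+1,y)/q(x,y)$ is nondecreasing. Put
$$e_x=\int q(x,y)(b(L)-b(y))\,dy=\int\Delta_q(x+1,y;x,L)\,dy.$$
Then
$$\int|q(x+1,y)-q(x,y)|\,dy\le q_1(x)|b(L)-1|+e_x\le|q_1(x+1)-q_1(x)|+2e_x .$$
Summing over $x$ gives the first inequality. The second holds because $q_1(x)/q(x,y)=\int q(x,y')/q(x,y)\,dy'$ varies in $x$ by a factor of at most $e^\omega$. Since $1\wedge|\log\rho|\le2|1-\rho|$, we have $(1\wedge\omega)q\le2\Delta_q^*$, and integration gives the third.

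In (c), the bounds on $q$ follow from (b), and $|1-\rho|\le e^\omega-1$. For the last term of $J$, the ratios $\rho_x=\rho(x+1,y;x,L)\ge1$ satisfy $\sum_x(\rho_x-1)\le\prod_x\rho_x-1\le e^\omega-1$. □

**Lemma 3.** *Let $(X,Y,Z)$ have a positive MTP₂ density $p$ on the grid. Let $0\le w<1$ satisfy $(\max w)^2\le\min w$. Given $(X,Y,Z)$, put $S=*$ with probability $w(Z)$, and $S=Z$ otherwise. If $q$ and $q^S$ are the densities of $(X,Y)$ before and after observing $S$, then $E\Delta_{q^S}\le\Delta_q$ pointwise. In particular, $EJ(q^S)\le J(q)$.*

*Proof.* Fix $x\ne x'$ and $y\ne y'$, since otherwise both sides vanish. Let $\varsigma$ be the sign of $(x-x')(y-y')$. Both $q$ and $q^S$ satisfy the lattice condition, so for either of them
$$\Delta_q=\varsigma\big(q(x,y)-q(x,y')q(x',y)/q(x',y')\big).$$
Put
$$r_1(z)=\frac{p(x,y',z)}{p(x',y',z)},\qquad r_2(z)=\frac{p(x',y,z)}{p(x',y',z)}.$$
These functions are monotone, in the directions given by the signs of $x-x'$ and $y-y'$.

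Let $E'$ refer to the conditional law given $(X,Y)=(x',y')$. We have $q^S(x,y')/q^S(x',y')=E'(r_1\mid S)$, and similarly for $r_2$. Also $E[q^S(x',y')g(S)]=q(x',y')E'g(S)$ for every $g$. Therefore
$$\Delta_q-E\Delta_{q^S}=\varsigma\,q(x',y')\operatorname{Cov}'\big(E'(r_1\mid S),E'(r_2\mid S)\big).$$
The covariance equals $\operatorname{Cov}'(r_1,r_2)-P'(S=*)\operatorname{Cov}'(r_1,r_2\mid S=*)$. With an independent copy $\tilde Z$ of $Z$, this is
$$\frac12E'\Big[(r_1(Z)-r_1(\tilde Z))(r_2(Z)-r_2(\tilde Z))\Big(1-\frac{w(Z)w(\tilde Z)}{E'w(Z)}\Big)\Big],$$
where the fraction is read as zero if $w\equiv0$. The last factor is nonnegative, and the product of the first two is zero or has sign $\varsigma$. □

For a finite set $A$ of sites and $i\notin A$, let $p_i^A$ be the density of $U_i$ given $U_A=(U_j)_{j\in A}$.

**Lemma 4.** *Assume A1 and A2. Uniformly in $L$, $A$, and distinct $i,j\notin A$,*
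$$E\|p_i^A-1\|_2^2\le Ev(p_i^A)\le C,\qquad \big|Ep_i^A(x)p_j^A(y)-1\big|\le C\theta(i-j), \tag{2}$$
$$E\big[1\wedge\kappa^{-1}\operatorname{osc}(p_i^A)\big]\le\eta_0(\kappa),\quad\text{where }\eta_0(\kappa)\to0\text{ as }\kappa\to\infty. \tag{3}$$
*Moreover, the undiscretized sample has a density.*

*Proof.* By Lemma 2(c) and repeated use of Lemma 3 with $w\equiv0$, the expectations of $\Delta^*$ and $J$ for the pair $(U_i,U_j)$, conditioned on any finite set of other sites, are at most $C\theta(i-j)$. Reveal the sites of $A$ one at a time. Lemma 2(b) gives $Ev(p_i^A)\le C\Theta$, and every density $g$ satisfies $\|g-1\|_2^2\le\max g-1\le v(g)$. Lemma 2(a), applied before and after conditioning, gives the second bound in (2).

For $x<x'$, the ratio $r(y)=P(U_A=y\mid U_i=x')/P(U_A=y\mid U_i=x)$ is nondecreasing in $y$. It equals $p_i^A(x')/p_i^A(x)$ on $\{U_A=y\}$. Monotonicity, the FKG inequality and Lemma 2(c) give
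$$\frac1{r(y)}\ge P(U_A\ge y\mid U_i=x)\ge e^{-\Theta}\prod_{j\in A}P(U_j\ge y_j).$$
Likewise $r(y)\ge e^{-\Theta}\prod_{j\in A}P(U_j\le y_j)$. Taking logarithms and averaging, we obtain
$$E\operatorname{osc}(p_i^A)\le\Theta+2|A|. \tag{4}$$
Apply (4) to the sites of $A$ within sup-distance $R$ of $i$, and then reveal the other sites using Lemma 2(b). For $\kappa\ge1$, the left side of (3) is at most
$$\frac{\Theta+2(2R+1)^d}{\kappa}+C\sum_{|j|>R}\theta(j),$$
which proves (3).

Finally, $\log p_i^A\le\operatorname{osc}(p_i^A)$. By (4) and the chain rule, the discretized joint densities satisfy $\int p\log p\le n(\Theta+2n)$ for all $L$. They thus form a uniformly integrable martingale, which converges in $L^1$ to $p_n$. □

*Proof of Theorem 1.* Since the discretized densities converge in $L^1$, it suffices to work on the grid, with constants independent of $L$. Fix $\eta\in(0,1)$. The parameters $a\in(0,1)$ and $\kappa\ge1$ will be chosen in Step 4.

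*Step 1.* We reveal the sample by a randomized procedure. Let $\mathcal F_s$ be its history before step $s=0,1,\dots$, and let $m$ be the number of sites of $T_n$ that are still hidden. Write $p_i$ and $p_{ij}$ for the densities of hidden r.v.'s given $\mathcal F_s$. Put
$$c_i=\frac{(\min p_i)^2}{4\max p_i}\,I[m\le an],\qquad w_i=\frac{c_i}{p_i}.$$
Then $w_i\le1/4$ and $(\max w_i)^2\le\min w_i$.

Choose a hidden site $i$ uniformly. With probability $w_i(U_i)$, *spare* it: it stays hidden, and only its label and this outcome are recorded. Otherwise reveal $U_i$ and *output* its value.

Given the choice of $i$, the site is spared with probability $c_i$, and its conditional density then becomes uniform. Each step conditions on a coordinate or multiplies the density by a function of one coordinate. Hence the conditional law of the hidden r.v.'s stays positive and MTP₂. The procedure ends at an a.s. finite time $\zeta$, and its outputs $Y_1,\dots,Y_n$ are a rearrangement of the sample.

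From now on, sums over sites run over the hidden ones. Put $\bar c=m^{-1}\sum c_i$ and $D=\sum(p_i-1)$. An output occurs with probability $1-\bar c\ge3/4$, and its conditional density is
$$h=\frac{\sum(p_i-c_i)}{m(1-\bar c)}=1+\frac{D}{m(1-\bar c)}. \tag{5}$$

*Step 2.* Define
$$\mathcal J=\sum_{i\ne j}J(p_{ij}),\qquad B=\sum_iv(p_i),\qquad \Psi=\sum_i1\wedge\kappa^{-1}\operatorname{osc}(p_i),$$
$$W=\sum_{i\ne j}\Big(\int p_{ij}(x,x)\,dx-1\Big),\qquad V=B+W+\mathcal J.$$
Expanding the square and using Lemma 2(a), we get
$$\|D\|_2^2\le V. \tag{6}$$
Let a prime denote the value after one step, and write $E_s=E(\cdot\mid\mathcal F_s)$. We claim that
$$E_s\mathcal J'\le\Big(1-\frac3{2m}\Big)\mathcal J,\qquad E_sW'\le\Big(1-\frac2m\Big)W+\frac{\mathcal J}{2m},$$
$$E_sB'\le\Big(1-\frac1m\Big)B+\frac{2\mathcal J}m,\qquad E_s\Psi'\le\Big(1-\frac1m\Big)\Psi+\frac{2\mathcal J}m. \tag{7}$$

Consider a pair $(i,j)$. If a third site is chosen, the expectation of $J(p_{ij})$ does not increase, by Lemma 3, and that of $p_{ij}$ is unchanged. If $i$ is revealed, the pair disappears. If $i$ is spared, then $p_{ij}(x,y)$ and $\Delta_{p_{ij}}(x,y;\cdot,\cdot)$ are divided by $p_i(x)$. This happens with probability $c_i\le\min p_i/4$, so the expected new value of $J(p_{ij})$ is at most $J(p_{ij})/4$. The expected new contribution to $W$ is
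$$c_i\int\frac{p_{ij}(x,x)-p_i(x)p_j(x)}{p_i(x)}\,dx\le\frac14J(p_{ij}).$$
The case where $j$ is chosen is the same. This proves the first line of (7).

If $i$ is chosen, its contributions to $B$ and $\Psi$ vanish, whether or not it is spared. If $j\neq i$ is chosen, they increase in expectation by at most $2J(p_{ij})$, by Lemma 2(b). This proves the second line.

Put $M=m+1$ and $r=1-1/M$. Since $V\geq0$, (7) implies
$$E_s\mathcal J'\le r^{3/2}\mathcal J,\qquad E_sB'\le rB+\frac{4\mathcal J}M,\qquad E_sV'\le r^2V+\frac{2B+6\mathcal J}M. \tag{8}$$

*Step 3.* Define $u_0=1$ and $u_{s+1}=r_su_s$. For a nonnegative process $X$, put
$$S_\beta(X)=E\sum_{s<\zeta}\frac{X_su_s^{-\beta}}{M_s}.$$
Suppose that $E_sX'\le r^bX+X^\circ/M$ with $X^\circ\ge0$, and let $0\le\beta<b$. Since $r\geq1/2$,
$$E_s\big[X'(u')^{-\beta}\big]\le u^{-\beta}\Big(X-\frac{(1\wedge(b-\beta))X}M+\frac{2^\beta X^\circ}M\Big).$$
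Summation gives $(1\wedge(b-\beta))S_\beta(X)\le X_0+2^\beta S_\beta(X^\circ)$.

Initially $B=0$ and $\mathcal J+|W|\le Cn$, by Lemma 2. We apply the last inequality to the three estimates in (8) in turn, and obtain
$$S_{5/4}(\mathcal J)\le Cn,\qquad S_\beta(V)\le C_\beta n\quad(0\le\beta<1). \tag{9}$$
These constants do not depend on $a$ or $\kappa$.

*Step 4.* We show that enough sites are spared. The ratio $u/M$ is unchanged by an output and is multiplied by $r$ when a site is spared. Hence
$$u\le M/(n+1), \tag{10}$$
with equality up to time $s_0=n-\lfloor an\rfloor$. Until that time the sites are revealed in an order independent of the field, so (3) applies at time $s_0$.

By (7), $E_s[\Psi'/u']\le\Psi/u+8\mathcal J/(uM)$. Let $\tau_1$ be the first $s\in[s_0,\zeta)$ with $\Psi/u>(n+1)/4$, and put $\tau_1=\infty$ if there is none. The maximal inequality for nonnegative supermartingales, together with (3) and (9), gives for large $n$
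$$P(\tau_1<\infty)\le4\eta_0(\kappa)+\frac{32}{n+1}\,u_{s_0}^{1/4}S_{5/4}(\mathcal J)\le4\eta_0(\kappa)+Ca^{1/4}.$$
Choose $\kappa$ and $a$ so that this is at most $\eta$.

For $s_0\le s<\tau_1\wedge\zeta$ we have $\Psi\le M/4\le m/2$. Thus at least half of the hidden sites have $\operatorname{osc}(p_i)<\kappa$, and so $\bar c\ge\delta:=e^{-2\kappa}/8$. At these times $X=u^{1-\delta/2}/M$ satisfies
$$E_sX'=(1-\bar c/M)\,r^{-\delta/2}X\le X,$$
because $r^{\delta/2}\ge e^{-\delta/M}\ge1-\delta/M$. Also $X\le1/(an)$ up to time $s_0$.

Let $\tau_2$ be the first $s<\zeta$ with $X>1/(\eta an)$, and put $\tau=\tau_1\wedge\tau_2$. Another application of the maximal inequality gives
$$P(\tau<\infty)\le2\eta,\qquad \frac1{M_s}\le\frac{u_s^{-1+\delta/2}}{\eta an}\quad(s<\tau\wedge\zeta). \tag{11}$$

*Step 5.* Define a second law $\tilde P$ on histories. Under $\tilde P$, site $i$ is spared with the same probability $c_i/m$, but it is output with value $x$ with density $(p_i(x)-c_i)/(mh(x))$. By (5), each output is then uniform and independent of the preceding history.

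The likelihood ratio $Z_s=dP/d\tilde P$ on $\mathcal F_s$ is the product of the factors $h$, evaluated at the outputs so far. By (5) and (6),
$$E_s\log(Z_{s+1}/Z_s)=(1-\bar c)\int h\log h\le(1-\bar c)\|h-1\|_2^2\le\frac{6V}{M^2}.$$
Let $\sigma$ be the time just after output number $k=\lfloor tn\rfloor$. For $s\ge\sigma$ and large $n$, (10) gives $u_s\le2(1-t)$. Hence (9) and (11) yield
$$E\sum_{s<\tau\wedge\zeta}\frac{6V_s}{M_s^2}\le C_1,\qquad E\sum_{\sigma\le s<\tau\wedge\zeta}\frac{6V_s}{M_s^2}\le\frac{6(2-2t)^{\delta/4}S_{1-\delta/4}(V)}{\eta an}, \tag{12}$$
where $C_1$ does not depend on $n$, $L$ or $t$. Choose $t<1$ so that the second bound is at most $\eta^2$.

By Pinsker's inequality, $P$ and $Z_\sigma\tilde P$ differ by at most $\eta$ on every event in $\mathcal F_{\sigma\vee(\tau\wedge\zeta)}$. This includes every event contained in $\{\tau=\infty\}$. With (11), we get $\tilde E|Z_\zeta-Z_\sigma|\le6\eta$.

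The first bound in (12) gives $E(\log Z_{\sigma\wedge\tau})^+\le C_1+1$. Therefore, for $H$ large enough,
$$\tilde E[Z_\sigma;Z_\sigma>H]=P(Z_\sigma>H)\le2\eta+\frac{C_1+1}{\log H}\le3\eta.$$

Put $g_n=\tilde E(Z_\sigma I[Z_\sigma\le H]\mid Y_1,\dots,Y_n)$. Under $\tilde P$ the later outputs are independent of $\mathcal F_\sigma$, so $g_n$ depends only on $Y_1,\dots,Y_k$. It is within $9\eta$ in $L^1$ of the density of $(Y_1,\dots,Y_n)$ under $P$. The symmetrization of that density is $f_n$, because the outputs are a rearrangement of the sample. Since $\eta$ was arbitrary, the theorem follows. □

Under A2, this answers the question about stationarity raised in [7].

**Corollary 5.** *Under A1 and A2, $\{\alpha_n\}$ is tight in $D[0,1]$ and all its limit points are continuous centered Gaussian processes. It converges weakly if and only if its covariance function converges pointwise.*

*Proof.* By uniform integrability, an event determined by $\alpha_n$ has uniformly small probability whenever it has small probability for i.i.d. data. Apply this to the modulus of continuity and use Donsker's theorem. This gives tightness and continuity of the limits.

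For the finite-dimensional laws we use the standard block argument [8, 15]. Let $e$ be a step function with mean zero, and put $\xi=n^{-1/2}\sum e(U_i)$. Cut $T_n$ into boxes of side at most $b$, all but $o(n)$ of the sites lying in full cubes. The block sums are linear functions of associated indicators. By Lemma 2, the covariances between indicators from different blocks add up to at most $n\epsilon_b+o(n)$, where $\epsilon_b\to0$ as $b\to\infty$.

Newman's inequality [16, Theorem 1.5.3] bounds the covariance of Lipschitz functions of associated r.v.'s by the sum of the pairwise covariances, weighted by the Lipschitz constants. It allows us to replace the blocks by independent ones in the characteristic function, with error $O(\epsilon_b)+o(1)$. Lindeberg's theorem now gives
$$Ee^{\mathrm i\xi}-e^{-\operatorname{Var}(\xi)/2}\to0. \tag{13}$$
The covariances of $\alpha_n$ are bounded, so the remaining assertions follow. □

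## 3. Convergence of the Likelihood Ratio

In this section we assume A1–A3. Let $q_i$ be the density of $(U_0,U_i)$. By Lemma 2,
$$K(x,y)=\sum_{i\ne0}\big(q_i(x,y)-1\big)$$
is a bounded symmetric kernel with zero marginals. Let $\lambda_1,\lambda_2,\dots$ be its eigenvalues.

**Theorem 6.** *Assume A1–A3. Then all $\lambda_\nu>-1$. If $R$ is the kernel of $K(I+K)^{-1}$ and $V_1,V_2,\dots$ are i.i.d. uniform, then*
$$\log f_n(V_1,\dots,V_n)=\frac1{2n}\sum_{i\ne j}R(V_i,V_j)+\frac12\sum_\nu\Big(\frac{\lambda_\nu}{1+\lambda_\nu}-\log(1+\lambda_\nu)\Big)+o_P(1). \tag{14}$$
*The laws of $\alpha_n$ for the field and for i.i.d. data are mutually contiguous.*

We first show that a partial sample carries little information at fine scales. Let $\Pi_\ell$ denote averaging over the dyadic cells of length $2^{-\ell}$, performed in every variable. Let $f_{n,k}$ be the marginal of $f_n$ on the first $k$ coordinates.

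**Lemma 7.** *For every $t\in(0,1)$ and $k=\lfloor tn\rfloor$,*
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\|f_{n,k}-\Pi_\ell f_{n,k}\|_1=0.$$

*Proof.* We work on grids with $L\ge2^\ell$ and write $\Pi=\Pi_\ell$.

Let $a_\ell$ be the supremum of $E\|p_0^A\|_2^2$ over finite $A\not\ni0$, computed on the grid with $2^\ell$ cells. By Jensen's inequality, this expectation increases with $A$ and with $\ell$. By (2), $a_\ell\uparrow a_\infty<\infty$.

On a finer grid, $E\|(I-\Pi)p_0^A\|_2^2=E\|p_0^A\|_2^2-E\|\Pi p_0^A\|_2^2$ also increases with $A$. The subtracted term is at least the corresponding expectation on the grid with $2^\ell$ cells. Enlarging $A$ and using stationarity, we obtain
$$E\|(I-\Pi)p_i^A\|_2^2\le a_\infty-a_\ell\quad\text{for all }i,\ A,\ L\ge2^\ell.$$

Let $A$ consist of the first $k-1$ sites of $T_n$ in a random order, and put $D=\sum_{i\in T_n\setminus A}(p_i^A-1)$. We use the Cauchy–Schwarz inequality for pairs within distance $b$, and (2) for the other pairs. This gives
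$$E\|D\|_2^2\le Cn,\qquad E\|(I-\Pi)D\|_2^2\le n\Big((2b+1)^d(a_\infty-a_\ell)+C\sum_{|i|>b}\theta(i)\Big).$$
Hence $E\|(I-\Pi)D\|_2^2\le n\epsilon_\ell$, with $\epsilon_\ell\to0$.

Let $\phi$ be the conditional density of coordinate $k$ given the first $k-1$, under $f=f_{n,k}$. Then $\phi-1$ is a conditional expectation of $D/(n-k+1)$. For $y,z\ge0$,
$$(\sqrt y-\sqrt z)^2\le2(y-z)^2+2|y-z|\,|z-1|,$$
as one sees by treating $z\ge1/2$ and $z<1/2$ separately. Both $\|\phi-\Pi\phi\|_2$ and $\|\Pi\phi-1\|_2$ are at most $\|\phi-1\|_2$. The Efron–Stein inequality within cells and the symmetry of $f$ therefore give
$$\begin{aligned}\|\sqrt f-\Pi\sqrt f\|_2^2&\le kE\|\sqrt\phi-\Pi\sqrt\phi\|_2^2\le kE\|\sqrt\phi-\sqrt{\Pi\phi}\|_2^2\\&\le4kE\big[\|\phi-\Pi\phi\|_2\|\phi-1\|_2\big]\le\frac{C\sqrt{\epsilon_\ell}}{(1-t)^2}.\end{aligned}$$
Finally, $\|f-\Pi f\|_1\le2\|f-(\Pi\sqrt f)^2\|_1\le4\|\sqrt f-\Pi\sqrt f\|_2$. Let $L\to\infty$. □

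*Proof of Theorem 6.* *Step 1.* We use the Hoeffding decomposition in $L^2([0,1]^n)$. Suppose that $g$ depends only on the first $k$ coordinates. By the Cauchy–Schwarz inequality, symmetrization multiplies the squared norm of its component of degree $r$ by at most $\binom kr/\binom nr\le(k/n)^r$.

Thus Theorem 1 provides, for each $\eta>0$, constants $r_0,H$ and symmetric functions $G_n$ of degree at most $r_0$ such that, for large $n$,
$$\|G_n\|_2\le H,\qquad\|f_n-G_n\|_1\le\eta.$$

Let $\mathcal T_k$ be the operator that takes the marginal on the first $k$ coordinates and then symmetrizes. It is an $L^1$ contraction, and it multiplies symmetric components of degree $r$ by $\binom kr/\binom nr$. For $k=\lfloor t'n\rfloor$ with $t'$ close to 1, we therefore have $\|f_n-\mathcal T_kf_n\|_1\le3\eta$ for large $n$.

By Lemma 7, there is $\ell$ such that $\|\mathcal T_kf_n-\Pi_\ell\mathcal T_kf_n\|_1\le\eta$ for large $n$. The triangle inequality gives
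$$\|f_n-\Pi_\ell G_n\|_1\le8\eta. \tag{15}$$

*Step 2.* Let $e_1,e_2,\dots$ be the nonconstant normalized Haar functions. Put $\xi_n=(\xi_{n,\nu})_{\nu\ge1}$, where $\xi_{n,\nu}=n^{-1/2}\sum_ie_\nu(V_i)$. The function $\Pi_\ell G_n$ is a linear combination of a fixed finite list of statistics
$$n^{-r/2}\sum_{i_1,\dots,i_r\text{ distinct}}e_{\nu_1}(V_{i_1})\cdots e_{\nu_r}(V_{i_r}).$$
These are orthogonal and have norms bounded away from zero, so the coefficients are bounded. Each of them differs by $o(1)$ in $L^1$ from a product of Hermite polynomials in the $\xi_{n,\nu}$ [17].

By (15) and a diagonal argument, every subsequence has a further subsequence along which there are polynomials $P_1,P_2,\dots$ with
$$\limsup_n\|f_n-P_j(\xi_n)\|_1\le1/j.$$
Let $\xi$ be a sequence of independent standard normal r.v.'s. Then $\xi_n\to\xi$ in law, with convergence of all moments. Hence $P_j(\xi)$ is Cauchy in $L^1$. Its limit $\Lambda(\xi)$ satisfies, for every polynomial $P$,
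$$\lim_n\|f_n-P(\xi_n)\|_1=E|\Lambda(\xi)-P(\xi)|. \tag{16}$$

*Step 3.* By (13), the vector $\xi_n$ computed from the field converges in law to $N(0,I+K)$, with $K$ written in the Haar basis. It follows from (16) that $N(0,I+K)$ has density $\Lambda$ with respect to $N(0,I)$. In particular $\Lambda$ does not depend on the subsequence, and (16) holds along the whole sequence.

Two Gaussian measures are either equivalent or singular, by the Feldman–Hájek theorem [18]. Hence all $\lambda_\nu>-1$ and $\Lambda>0$ a.s. In the coordinates $\zeta_\nu$ corresponding to the eigenfunctions of $K$,
$$\log\Lambda=\frac12\sum_\nu\frac{\lambda_\nu}{1+\lambda_\nu}(\zeta_\nu^2-1)+\frac12\sum_\nu\Big(\frac{\lambda_\nu}{1+\lambda_\nu}-\log(1+\lambda_\nu)\Big).$$
The degenerate $U$-statistic in (14) converges, jointly with $\xi_n$, to the first sum [17]. Together with (16), this proves (14). Mutual contiguity follows from Le Cam's first lemma [19], since $\Lambda>0$ and $E\Lambda=1$. □

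Let $G$ denote the centered Gaussian process with covariance
$$\sigma^2(x,y)=\sum_{i\in\mathbf Z^d}\operatorname{Cov}\big(I[U_0\le x],I[U_i\le y]\big).$$

**Corollary 8.** *There is an absolute constant $C_0$ with the following property. Under A1–A3, for each $n$ the processes $\alpha_n$ and $G$ can be coupled so that*
$$P\Big(\sup_{0\le x\le1}|\alpha_n(x)-G(x)|>\frac{C_0\log n}{\sqrt n}\Big)\to0. \tag{17}$$

*Proof.* By [9], there is a probability space $(\Omega,Q)$ carrying i.i.d. uniform $V_1,\dots,V_n$ and a Brownian bridge $B$ for which (17) holds with $B$ in place of $G$. Put $\xi_\nu=\int e_\nu\,dB$. This is a finite linear combination of values of $B$, so $\xi_{n,\nu}-\xi_\nu\to0$ in probability. Polynomials are dense in $L^1$ of the Gaussian measure, so (16) gives
$$E_Q|f_n(V)-\Lambda(\xi)|\to0.$$

Now change the measure to $f_n(V)Q$. The empirical process acquires the law that it has for the field. By uniform integrability, it is still within $C_0\log n/\sqrt n$ of $B$ with probability tending to one. The new law of $B$ is within $o(1)$ in total variation of its law under $\Lambda(\xi)Q$, which is the law of $G$. A maximal coupling makes $B=G$ with probability tending to one. □

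The covariance of $\alpha_n$ may approach $\sigma^2$ very slowly. This does not conflict with (17), because no rate is asserted for the probability there.

## 4. The Standard Empirical Process under Summable Covariances

We now drop A2.

**Theorem 9.** *Let $\{U_i\}_{i\in\mathbf Z^d}$ be a stationary MTP₂ field with uniform marginals, and let $\chi=\sum_i\operatorname{Cov}(U_0,U_i)$.*

*(i) If $\chi=\infty$, then $\{\alpha_n(x)\}$ is not tight for any $x\in(0,1)$.*

*(ii) If $\chi<\infty$ and $[x_1,x_2]\subset(0,1)$ satisfies (1), then the laws of $\alpha_n|_{[x_1,x_2]}$ for the field and for i.i.d. data are mutually contiguous. Their likelihood ratio satisfies (14), with $K$ computed for the field $\tilde U$ defined below. Moreover, (17) holds with the supremum taken over $[x_1,x_2]$.*

*(iii) If $\chi<\infty$, every point of $(0,1)$ lies in the interior of an interval satisfying (1). If the bivariate densities exist and are positive, every $[x_1,x_2]\subset(0,1)$ satisfies (1).*

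*Proof.* Put $H_i(y,z)=P(U_0\le y,U_i\le z)-yz$. Total positivity makes $H_i$ nonnegative and concave in each variable, and $\operatorname{Cov}(U_0,U_i)=\iint H_i$. Concavity gives (cf. [20])
$$\tfrac14\sup H_i\le\operatorname{Cov}(U_0,U_i)\le\sup H_i\le\frac{H_i(x,x)}{\min(x,1-x)^2}. \tag{18}$$

*Part (ii).* Put $\tilde U_i=U_i$ if $x_1<U_i\le x_2$. Otherwise let $\tilde U_i$ be uniform on whichever of $[0,x_1]$ and $(x_2,1]$ contains $U_i$, independently over the sites. The new field satisfies A1 and A3, and it has the same empirical process on $[x_1,x_2]$. Its log odds ratios are
$$\tilde\gamma_{0i}=\log\frac{P(U_0\le x_1,U_i\le x_1)\,P(U_0>x_2,U_i>x_2)}{P(U_0\le x_1,U_i>x_2)\,P(U_0>x_2,U_i\le x_1)}.$$
They are finite by (1). By (18), they are $O(\operatorname{Cov}(U_0,U_i))$ as $|i|\to\infty$. So A2 holds, and Theorem 6 and Corollary 8 apply. The density $f_n$ of the new field depends only on the restriction of its empirical process to $[x_1,x_2]$, so it is the required likelihood ratio.

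*Part (iii).* Suppose that $P(U_0\le x<U_i)=0$ for some $i\neq0$. Since the marginals agree, $I[U_0\le x]=I[U_i\le x]$ a.s. Then $H_{ki}(x,x)=x(1-x)$ for all $k$, which contradicts (18). Thus, for each $i\ne0$, the inequality in (1) holds on a short interval around $x$. By (18), on any fixed interval it holds for all but finitely many $i$. This proves the first assertion, and the second is immediate.

*Part (i).* Suppose that $\chi=\infty$ and $\{\alpha_n(x)\}$ is tight. Put $\sigma_i=x-I[U_i\le x]$ and $S=\sum_{i\in T_n}\sigma_i=-\sqrt n\,\alpha_n(x)$.

We use the following fact. Let $Z$ be a function of $\sigma=(\sigma_i)_{i\in T_n}$ with values in a Euclidean space, and let $\Phi$ be a real function such that $\|Z(\sigma)-Z(\sigma')\|\le\Phi(\sigma)-\Phi(\sigma')$ whenever $\sigma\ge\sigma'$. Then
$$E\|Z-EZ\|^2\le\operatorname{Var}\Phi. \tag{19}$$
To see this, reveal the $\sigma_i$ one at a time. By the FKG inequality, the conditional laws corresponding to the two possible values of the next variable are stochastically ordered, so they admit a monotone coupling. Each martingale increment of $Z$ is therefore bounded in norm by the absolute value of the corresponding increment of $\Phi$. Summing the squares gives (19).

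Let $b^d\chi_b$ be the variance of the sum of the $\sigma_i$ over a cube of side $b$. By (18), $\chi_b\to\infty$. Fix $b$ and let $N$ run through multiples of $b$. Let $Y$ be the vector of sums over the cubes of side $b$ that tile $T_n$, and put $\varrho^2=E\|Y\|^2=n\chi_b$.

Tightness and $|S|\le n$ imply $ES^2=o(n^2)$. If $Y'$ is an independent copy of $Y$, Newman's inequality gives
$$\operatorname{Var}\|Y\|^2+E\langle Y,Y'\rangle^2\le C_b\sum_{k,l}\operatorname{Cov}(Y_k,Y_l)=C_bES^2=o(n^2).$$
Hence $\|Y\|/\varrho\to1$ and $\|Y-Y'\|^2/\varrho^2\to2$ in probability.

Let $\pi$ be the projection onto the ball of radius $2\varrho$, and put
$$Z=\big(1\wedge(2-|S|/\varrho)^+\big)\,\pi(Y).$$
Raising one $\sigma_i$ changes $Z$ by at most 3 in norm. It leaves $Z$ unchanged unless $|S|\le2\varrho+1$ both before and after the change. So (19) applies with $\Phi$ equal to three times $S$ truncated at $\pm(2\varrho+1)$.

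On the other hand, with $Z'$ an independent copy of $Z$,
$$E\|Z-EZ\|^2=\tfrac12E\|Z-Z'\|^2\ge\varrho^2\big(P(|S|\le\varrho)^2-o(1)\big).$$
Dividing (19) by $\varrho^2$, we obtain
$$P\big(\alpha_n(x)^2\le\chi_b\big)^2\le9E\min\big(\alpha_n(x)^2/\chi_b,\,5\big)+o(1).$$
As $b\to\infty$, tightness makes the left side tend to 1 and the expectation tend to 0, both uniformly in $n$. This is a contradiction. □

**Remark 10.** The interval in (ii) cannot in general be replaced by $[0,1]$. Consider the stationary Markov chain with the Clayton copula $xy/(x+y-xy)$. Its transition density is positive and totally positive of order 2. The chain is geometrically ergodic [21], so $\chi<\infty$.

Contiguity on $[0,1]$ would make the law of $G$, observed at the dyadic points, absolutely continuous with respect to that of the Brownian bridge. By the Feldman–Hájek theorem, the covariance operator would then be a compact perturbation of the identity. This forces $\sigma^2(x,x)/x\to1$ as $x\downarrow0$. But
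$$\sigma^2(x,x)\ge x(1-x)+2\Big(\frac x{2-x}-x^2\Big)\sim2x.$$

## 5. Kernel-Type Processes and Fields with Finitely Many Values

Assume the hypotheses of Theorem 9(ii). By mutual contiguity, a statistic of $\alpha_n|_{[x_1,x_2]}$ converges in probability to a constant, or is bounded in probability, for the field if and only if it does so for i.i.d. data. Here is one application.

**Corollary 11.** *Assume the hypotheses of Theorem 9(ii). Let $\varphi$ be a probability density of bounded variation supported in $[-1,1]$, and let $\mathcal I\subset(x_1,x_2)$ be a nondegenerate compact interval.*

*(a) For any bandwidths $h_n\to0$ in probability, possibly data-dependent, the kernel-type process $\int\alpha_n(x-h_nu)\varphi(u)\,du$ converges weakly to $G$ in the uniform norm on $\mathcal I$.*

*(b) If $h_n=n^{-\beta}$ with $0<\beta<1$, then in probability*
$$\sqrt{\frac{nh_n}{2\log(1/h_n)}}\ \sup_{x\in\mathcal I}\Big|\frac1{nh_n}\sum_{i\in T_n}\varphi\Big(\frac{x-U_i}{h_n}\Big)-1\Big|\to\|\varphi\|_2.$$

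*Proof.* Part (a) follows from the coupling and the continuity of $G$. Part (b) is Stute's theorem [22] for i.i.d. data, and it transfers by contiguity. □

Our last result is a local limit theorem. Known results of this type for Gibbs fields impose conditions on the interaction; see [23–25]. Here the field need not be Gibbsian.

**Corollary 12.** *Let $\{X_i\}_{i\in\mathbf Z^d}$ be a stationary field taking the values $1,\dots,q$ with positive probabilities $\pi_1,\dots,\pi_q$, where $q\ge2$. Suppose that it satisfies the lattice condition and that $\sum_i\operatorname{Cov}(X_0,X_i)<\infty$. If $q>2$, suppose also that $P(X_0=1,X_i=q)>0$ for all $i\ne0$. Let $\mathbf N_n$ count the occurrences of $1,\dots,q-1$ in $T_n$. Then $\Sigma=\lim n^{-1}\operatorname{Cov}(\mathbf N_n)$ is nonsingular, and*
$$\sum_{z\in\mathbf Z^{q-1}}|P(\mathbf N_n=z)-\phi_n(z)|\to0,$$
*where $\phi_n$ is the normal density with mean $E\mathbf N_n$ and covariance $n\Sigma$.*

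*Proof.* For $q=2$ the positivity condition is automatic, as in the proof of Theorem 9(iii). Divide $[0,1]$ into consecutive intervals of lengths $\pi_1,\dots,\pi_q$. Let $U_i$ be uniform on interval number $X_i$, independently over the sites.

This field satisfies A1 and A3. Its log odds ratios are finite, and they are $O(\operatorname{Cov}(X_0,X_i))$ by Hoeffding's covariance formula. So A2 holds.

The kernel $K$ is constant on products of these intervals, and $f_n$ is the ratio of $P(\mathbf N_n=z)$ to the corresponding multinomial probability. By Theorem 6, $\Sigma$ is nonsingular. By (14), $f_n$ differs by $o_P(1)$ from the ratio of the two limiting normal densities, evaluated at the normalized counts.

Uniform integrability and the local limit theorem for the multinomial law now give convergence of the sum over $|z-E\mathbf N_n|\le b\sqrt n$, for each $b$. The remaining mass of both $P(\mathbf N_n=\cdot)$ and $\phi_n$ is uniformly small for large $b$. □

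For $q=2$, Theorem 9(i) applied to the same field $U$ shows that summability of the covariances is also necessary for a local limit theorem at scale $\sqrt n$.
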